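# Inner Product Relations without Mercer's Theorem: A Direct Proof of Universal Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many neural architectures compare two objects by applying the same network to each and taking an inner product. Altabaa, Webb, Cohen and Lafferty showed that such comparisons uniformly approximate every continuous, symmetric, positive semi-definite relation on a compact space. Their proof combines Mercer's theorem with the universal approximation theorem. We give a short proof that uses neither. We factor the relation on finitely many landmarks and write down a ReLU network that averages the resulting vectors. The error is then a weighted average of small numbers. The proof needs only elementary topology and the square root of a positive semi-definite matrix.

## 1. Introduction

A similarity relation on finitely many objects is a table of numbers. For example, "same suit as" on a deck of cards is a $52\times 52$ table of zeros and ones. When such a table is symmetric and positive semi-definite, it is the table of inner products of some vectors, one for each object. The main theoretical result of Altabaa et al. (2023, Theorem 3.1) extends this fact to compact spaces of objects: up to an arbitrarily small uniform error, the vectors can be computed by a multi-layer perceptron (MLP). This identifies the symmetric relations that their Abstractor architecture can model.

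The proofs we know in the literature have two stages (Altabaa et al., 2023; Altabaa and Lafferty, 2024; and, earlier, on Euclidean cubes, Okuno et al., 2018). First, Mercer's theorem expands the relation in the eigenfunctions of an integral operator. This rests on the spectral theorem for compact operators, with further arguments for continuity of the eigenfunctions and uniform convergence. Second, the universal approximation theorem replaces the leading eigenfunctions by networks. One could instead carry out the first stage by a finite-dimensional projection in the reproducing kernel Hilbert space, but that requires constructing the space and leaves the second stage in place.

In this paper we remove both stages by reducing directly to a finite table. The closest earlier argument is that of Altabaa and Lafferty (2024, Theorem 3.1) for *asymmetric* relations. They round each object to its nearest landmark with a threshold network and factor the table of relations between landmarks. This gives two discontinuous encoders and an error bound almost everywhere. We keep the landmarks and the factorization, but replace rounding by averaging, with weights that a ReLU network computes exactly. This gives one continuous encoder and an error bound everywhere.

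The other ingredients are also familiar. Averaging with a partition of unity is classical, and our weights are an additive variant of the telescoping construction in Rudin (1987, Theorem 2.13). Partitions of unity are a standard tool for ReLU approximation (Yarotsky, 2017), and interpolating a kernel from its values at landmarks is used in Gaussian process regression (Wilson and Nickisch, 2015). Our contribution is to combine these into a proof that invokes no approximation theorem.

## 2. The Inner Product Framework

### 2.1. Objects and networks

Let $\mathcal X$ be a nonempty compact Hausdorff space. A network takes real numbers as input, so we regard $\mathcal X$ as a compact subset of $\mathbb R^I$ with the product topology, and write $x[k]$ for the $k$th coordinate of $x$. The main case is $\mathcal X\subset\mathbb R^d$, but the index set $I$ is arbitrary. An *MLP* reads finitely many coordinates and applies a sequence of affine maps, with a continuous activation applied entrywise between consecutive maps. The ReLU activation is $t_+=\max(t,0)$.

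Altabaa et al. leave implicit how a network reads a point of an abstract space, and our convention (cf. Ismailov, 2025) loses no generality. Any family of continuous real functions that separates points embeds $\mathcal X$ in some $\mathbb R^I$ and can serve as the coordinates. Such a family always exists: take the distances to points if $\mathcal X$ is metric, and in general all of $C(\mathcal X)$, by Urysohn's lemma. Separation is also necessary, since no network can distinguish objects that present identical inputs.

### 2.2. Relations

A *Mercer kernel* is a continuous symmetric function $r:\mathcal X\times\mathcal X\to\mathbb R$ such that the matrix $[r(a_i,a_j)]_{ij}$ is positive semi-definite for every finite list $a_1,\dots,a_n\in\mathcal X$. Given MLPs $\phi_1,\dots,\phi_{d_r}$, the associated *inner product relation* is

$$\langle x,y\rangle_{\mathrm{MLP}}=\big(\langle\phi_1(x),\phi_1(y)\rangle,\ \dots,\ \langle\phi_{d_r}(x),\phi_{d_r}(y)\rangle\big)\in\mathbb R^{d_r}.$$

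## 3. Function classes

We first prove the theorem of Altabaa et al., and then deduce its extension to other function approximators.

### 3.1. Function class of inner product relations

**Theorem 3.1** (Function class of inner products of MLPs)**.** *Let $\mathcal X$ be a compact Hausdorff space. Every component of $\langle\cdot,\cdot\rangle_{\mathrm{MLP}}$ is a Mercer kernel. Conversely, suppose that every component of $r:\mathcal X\times\mathcal X\to\mathbb R^{d_r}$ is a Mercer kernel, and let $\epsilon>0$. Then there are MLPs $\phi_1,\dots,\phi_{d_r}$ with*

$$\sup_{x,y\in\mathcal X}\big\|r(x,y)-\langle x,y\rangle_{\mathrm{MLP}}\big\|_\infty<\epsilon .$$

*They can be taken to be ReLU networks with three hidden layers.*

*Proof.* Each component has its own network, so we may assume $d_r=1$. For any MLP $\phi$, the function $\langle\phi(x),\phi(y)\rangle$ is continuous and symmetric, and $\sum_{i,j}c_ic_j\langle\phi(a_i),\phi(a_j)\rangle=\|\sum_ic_i\phi(a_i)\|_2^2\ge0$. It remains to prove the converse.

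*Landmarks.* For $a\in\mathcal X$, let

$$U_a=\{x\in\mathcal X:\ |r(x,y)-r(a,y)|<\epsilon/3\ \text{ for all }y\in\mathcal X\}.$$

This set contains $a$. It is open, because its complement is the projection of the compact set $\{(x,y):|r(x,y)-r(a,y)|\ge\epsilon/3\}$. Hence, for some finite $J\subset I$ and some $\delta>0$, both depending on $a$, the bump

$$h_a(x)=\Big(2-\frac1\delta\sum_{k\in J}\big|x[k]-a[k]\big|\Big)_+ \tag{3.1}$$

vanishes outside $U_a$. Since $h_a(a)=2$, the open sets $\{h_a>1\}$ cover $\mathcal X$. Choose a finite subcover, indexed by $a_1,\dots,a_n$.

*Weights.* Set $u_0=1$ and, for $i=1,\dots,n$,

$$u_i=(1-h_{a_1}-\dots-h_{a_i})_+,\qquad p_i=u_{i-1}-u_i. \tag{3.2}$$

On $\mathcal X$ we have $1=u_0\ge u_1\ge\dots\ge u_n=0$, so the $p_i$ are nonnegative and sum to one. If $p_i(x)>0$, then $h_{a_i}(x)>0$, and so $x\in U_{a_i}$.

*Network.* Let $s_1,\dots,s_n\in\mathbb R^n$ be the columns of the symmetric square root of the positive semi-definite matrix $[r(a_i,a_j)]_{ij}$, so that $\langle s_i,s_j\rangle=r(a_i,a_j)$. Define

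$$\phi(x)=\sum_{i=1}^n p_i(x)\,s_i. \tag{3.3}$$

Since $|t|=t_++(-t)_+$, this is a ReLU network. Its first hidden layer holds the units $(\pm(x[k]-a_i[k]))_+$, its second the $h_{a_i}$, and its third the $u_i$.

*Error.* The products $p_i(x)p_j(y)$ are nonnegative and sum to one, so

$$r(x,y)-\langle\phi(x),\phi(y)\rangle=\sum_{i,j}p_i(x)\,p_j(y)\,\big[r(x,y)-r(a_i,a_j)\big] \tag{3.4}$$

is a weighted average. In each term of nonzero weight, $x\in U_{a_i}$ and $y\in U_{a_j}$. For these terms, the symmetry of $r$ gives

$$|r(x,y)-r(a_i,a_j)|\le|r(x,y)-r(a_i,y)|+|r(y,a_i)-r(a_j,a_i)|<2\epsilon/3 .$$

The uniform error is therefore at most $2\epsilon/3<\epsilon$. □

*Remark 3.1.* The original statement also equips $\mathcal X$ with a finite measure $\mu$, which we did not need. The theorem is unchanged if positivity is instead defined by $\iint f(x)r(x,y)f(y)\,d\mu\,d\mu\ge0$ for all $f\in L^2(\mu)$, with $\mu$ a Borel measure of full support. For an inner product relation, this integral is $\|\int f\phi\,d\mu\|_2^2\geq 0$. Moreover, the integral condition implies the matrix condition: take $f=\sum_ic_i\mathbf 1_{V_i}/\mu(V_i)$, with $V_i$ an open neighborhood of $a_i$, and shrink the $V_i$. Full support is needed under this definition, since otherwise $r(a,a)$ could be negative at a point outside the support.

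*Remark 3.2.* The construction also bounds the size of the network. Suppose that $\mathcal X\subset\mathbb R^d$ lies in an $\ell_1$-ball of radius $B$, and that $|r(x,y)-r(x',y)|\le L\|x-x'\|_1$ with $L>0$. Take $J=\{1,\dots,d\}$ and $\delta=\epsilon/(6L)$, and let the landmarks be a maximal subset of $\mathcal X$ with pairwise $\ell_1$-distances at least $\delta$. The open balls of radius $\delta/2$ around them are disjoint, so comparing volumes gives $n\le(1+12BL/\epsilon)^d$. The network has $2(d+1)n$ hidden units.

### 3.2. Other function approximators

Altabaa et al. (2023, Remark 3.1) observe that MLPs can be replaced by any universal approximator. This follows by perturbing the encoder (3.3).

**Corollary 3.2** (Inner products of universal approximators)**.** *Let $\mathcal V\subset C(\mathcal X)$ be dense in the supremum norm. Then the approximation in Theorem 3.1 can be achieved by encoders whose output coordinates all lie in $\mathcal V$.*

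*Proof.* Again assume $d_r=1$. Take $\phi$ from (3.3) and let $M=\max_x\|\phi(x)\|_2$. For any $\eta>0$, there is $\psi\in\mathcal V^n$ with $\max_x\|\psi(x)-\phi(x)\|_2\le\eta$. By the Cauchy–Schwarz inequality,

$$|\langle\psi(x),\psi(y)\rangle-\langle\phi(x),\phi(y)\rangle|\le\eta(2M+\eta).$$

Choose $\eta$ so that the right side is less than $\epsilon/3$. □

For example, if $\mathcal X\subset\mathbb R^d$ is compact and $\sigma$ is continuous and not a polynomial, then the span of the functions $\sigma(\langle w,x\rangle+b)$, with $w\in\mathbb R^d$ and $b\in\mathbb R$, is dense in $C(\mathcal X)$ (Leshno et al., 1993). Hence one hidden layer with activation $\sigma$ also suffices. This citation serves only to change the architecture, and Theorem 3.1 does not depend on it.

## 4. Discussion

We have shown that the function class of symmetric inner product relations can be obtained from a finite cover and a finite matrix factorization. The proof makes a single approximation, in (3.4), because the network computes the averaging weights exactly. It also separates the roles of the hypotheses: continuity and compactness supply the landmarks, while positivity is used only to take a matrix square root.

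A limitation is that the encoder has one output coordinate per landmark. When the eigenvalues of a relation decay quickly, the spectral approach can give much smaller embeddings, and quantitative results such as those of Altabaa and Lafferty (2024) remain the appropriate tool. For universal approximation itself, no information about the integral operator is needed.
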